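# Logic + control: On the cost of a specification

Claude

*Autonomous unpublished manuscript*

## Abstract

Drabent derives the Prolog SAT solver of Howe and King from a specification that requires some ill-typed answers, in which propositional variables take values other than true and false. We ask what this requirement costs on well-typed queries. We consider all definite programs, over an alphabet with infinitely many constants, that receive propositional variables as logical variables. Their control may delay and prune, but may not test whether two unbound variables are the same.

Suppose that pruning loses no answer of the selected atom. Then for every $k\ge2$ and $\varepsilon>0$, each solver meeting the specification builds search trees of $k^{(1-\varepsilon)n}$ nodes on some unsatisfiable $k$-CNF formulae with $n$ variables. Drabent's naive four-rule program attains the base $k$, and so is optimal.

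If only Boolean answers are required, a five-rule program attains the base 2, and no solver of the kind considered attains a smaller base for all $k$. With unrestricted pruning, the original specification also admits the base 2 on unsatisfiable formulae. However, on some 2-CNF formulae its solvers remain exponentially slower than that of Howe and King.

## 1 Introduction

This paper aims to show that 1. the ill-typed atoms in a specification for completeness can determine the complexity of a problem on well-typed queries, and 2. this complexity can be found exactly, by reasoning about all programs at once.

Our starting point is the construction by Drabent (2018) of the SAT solver of Howe and King (2012). It begins with a naive program $P_1$ and a specification for completeness $S_1^0$. This specification requires, for instance, the answer for $x\lor y$ in which $x$ is true and $y$ is an arbitrary term. A footnote describes the choice as "rather arbitrary", and mentions a smaller specification, here called $S_B$, that requires only Boolean values. Drabent goes on to propose developing programs by transformations that preserve correctness and completeness with respect to an approximate specification.

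*Does it matter which of the two specifications is preserved?* One might expect that it does not, at least for unsatisfiable formulae. For these, both specifications demand the same thing, namely failure.

We show that it does matter. The setting is that of the original example: the program is definite, and propositional variables are represented by logical variables. We assume infinitely many constants. The control is *blind*, meaning that it sees everything about the current derivation except which unbound variables are equal. Pruning is *green* if it loses no answer of the selected atom.

For a class of solvers, let the *base* be the infimum of those $c$ for which some solver refutes each unsatisfiable $k$-CNF formula with $n$ variables by a tree of size $c^n$, up to a factor polynomial in the length of the formula. We obtain the following.

| Complete w.r.t. | Pruning | Base |
|---|---|---|
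| $S_1^0$ | green | exactly $k$, for each $k\ge2$ |
| $S_B$ | green, or arbitrary | at most 2, and tending to 2 as $k$ grows |
| $S_1^0$ | arbitrary | at most 2, and tending to 2 as $k$ grows |

The first line is the main result (Theorem 9). Its upper bound is attained by $P_1$. So, within this setting, no transformation that preserves Drabent's approximate specification improves the base of the program he starts from.

Arbitrary pruning does not remove the cost of $S_1^0$ altogether. Every blind solver complete w.r.t. $S_1^0$ needs exponential time on some formulae that the Howe–King program refutes in linear time (Theorem 12). The lower bounds use no complexity-theoretic assumptions. The hard formulae depend on the solver.

**Related work.** The closest idea is due to D'Agostino (1992). He showed that analytic tableaux cannot polynomially simulate truth tables, because they lack the principle of bivalence and their branches overlap. Arai et al. (2006) compared several kinds of tableaux with each other and with resolution. These results concern fixed calculi, and the trees of $P_1$ are essentially tableaux. In our setting the program is arbitrary, and the overlap has to be derived from its specification.

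Lower bounds for whole classes of backtracking algorithms are known for myopic algorithms (Alekhnovich et al. 2005) and for priority branching trees (Alekhnovich et al. 2011; Davis et al. 2020). From this line of work we borrow the idea of changing the part of the input that a branch has not seen, and the use of parity constraints. Bounds of the form $2^{(1-\varepsilon)n}$ hold for DPLL (Pudlák and Impagliazzo 2000) and for regular resolution (Beck and Impagliazzo 2013). Theorem 10 is their counterpart for logic programs. Our trees need not be resolution proofs: a step may bind or unify many variables, and a branch may be cut off although it falsifies no clause.

Pippenger (1997) proved a lower bound for all pure Lisp programs by treating input symbols as opaque. Pettorossi et al. (2005) obtain exponential speed-ups by transformations that make rules mutually exclusive. They use disequations, which definite programs lack. Our use of fresh constants is standard; see Drabent (2016b). We know of no earlier result that determines the cost of a specification for completeness over all programs satisfying it.

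**Preliminaries.** We follow Apt (1997) for the basic notions. Programs are finite and definite. As in Drabent (2018), their clauses are called *rules*. The least Herbrand model of $P$ is $\mathcal M_P$, and $|P|$ is the number of its rules. The alphabet has infinitely many constants, as it does in Prolog. A variable is *bound* when it is mapped to a non-variable term.

A *formula* is a list of *clauses*. A clause is a non-empty list of pairs $p\text{-}X$, where the *polarity* $p$ is `true` or `false` and $X$ is a variable. A pair is *true* if its two components are equal. A $k$-CNF formula has at most $k$ pairs in each clause. The places of the pairs in a formula $F$ are its *positions*. Their number is $\|F\|$, and $F(o)$ is the variable at position $o$.

**Outline of the paper.** Section 2 defines solvers and gives the upper bounds for green pruning. Section 3 describes what a branch knows about the formula. Sections 4 and 5 prove the lower bounds for the two specifications. Section 6 deals with pruning that is not green.

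## 2 Specifications and solvers

This section fixes the problem and the admissible ways of solving it.

### 2.1 The notions

**Specifications.** Only instances of queries $\mathit{sat\_cnf}(F)$, with $F$ a formula, will matter. Such a ground instance is in $S_1^0$ when each of its clauses contains a true pair. It is in $S_B$ when, in addition, each variable has been replaced by `true` or `false`. Drabent's specification for correctness, $S_1$, agrees with $S_1^0$ on these instances. We require nothing of any other predicate.

**Control.** A *script* is a finite sequence of steps, each naming a place in the current query and a rule. It *runs on* $F$ if it can be carried out as an SLD-derivation for $\mathit{sat\_cnf}(F)$. Each prefix then has a resultant $\mathit{sat\_cnf}(F)\theta\leftarrow Q$, where $Q$ is the current query.

The *skeleton* of an expression is obtained by writing `_` for every variable. The *trace* of a script on $F$ consists of the script and the skeletons of the resultants of all its prefixes.

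**Definition 1.** A **blind control** for $P$ is a function that assigns to each trace ending in a non-empty query an atom of that query and a set of **allowed** rules. The tree $T(F)$ consists of the scripts that run on $F$ and in which each step applies an allowed rule to the selected atom. Its number of nodes is $|T(F)|$.

The function need not be computable. The definition covers the Prolog selection rule, `block` declarations, `freeze`, and the choice between rules by `var`, `nonvar` or a comparison of ground terms. In particular, it covers the kind of control that Drabent adds to his last logic program. Floundering is modelled by allowing no rule.

**Definition 2.** A **solver** is a program $P$ with a blind control such that, for each formula $F$, the tree $T(F)$ is finite and in each of its answers every clause contains a true pair.

A solver is **complete** w.r.t. $S$ if, for each $F$, every ground instance of $\mathit{sat\_cnf}(F)$ in $S$ is an instance of an answer of $T(F)$.

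A solver is **green** if the following holds at each node of each $T(F)$. Every ground instance of the selected atom that belongs to $\mathcal M_P$ is the head of a ground instance of an allowed rule whose body atoms are in $\mathcal M_P$.

The last condition is the covering condition for pruned trees of Drabent (2016a), with $\mathcal M_P$ as the specification. A solver that never prunes is green. A green solver whose program is complete w.r.t. $S$ is itself complete w.r.t. $S$: one follows covering rules down the finite tree.

### 2.2 Two programs

Drabent's program $P_1$ is

```prolog
sat_cnf([]).
sat_cnf([C|Cs]) :- sat_cl(C), sat_cnf(Cs).
sat_cl([Pol-Pol|Ps]).
sat_cl([H|Ps]) :- sat_cl(Ps).
```

Let $P_B$ be obtained by replacing the last rule with two of its instances:

```prolog
sat_cl([true-false|Ps]) :- sat_cl(Ps).
sat_cl([false-true|Ps]) :- sat_cl(Ps).
```

**Proposition 3 (upper bounds).** *Let $F$ range over $k$-CNF formulae with $n$ variables.*

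1. *With a suitable control, $P_1$ is a green solver complete w.r.t. $S_1^0$, and $|T(F)|=O(\|F\|\,k^n)$.*
2. *With the Prolog selection rule and no pruning, $P_B$ is a green solver complete w.r.t. $S_B$, and $|T(F)|=O(\|F\|\,2^n)$.*

*Proof.* In both programs a clause succeeds only through a true pair, and under the Prolog selection rule each branch has length $O(\|F\|)$. Completeness of the programs follows by skipping to the first true pair of each clause.

For $P_1$, use the Prolog selection rule and prune only when the argument of a selected $\mathit{sat\_cl}$-atom already contains a true pair. In that case allow only the third rule if the first pair is true, and only the fourth rule otherwise. This control is blind and green. A clause now succeeds either exactly once, or at most $k$ times with a new variable bound each time. Hence each clause is reached at most $k^n$ times.

The tree of $P_B$ branches only at a pair whose variable is unbound. There it has two children, and both bind the variable. So it has at most $2^n$ leaves. ∎

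## 3 Reasoning about blind control

We show that a branch depends only on where the variables that it binds occur.

For a set $W$ of variables of $F$, let $F[W]$ be $F$ with a reserved variable $Z_o$ put at each position $o$ such that $F(o)\notin W$. So $F[W]=G[W]$ means that $F$ and $G$ have the same skeleton and that each variable of $W$ occupies the same positions in both. A script that runs on $F$ also runs on the more general formula $F[W]$. A script running on $F[W]$ *forces* $o$ if $F(o)\notin W$ and the script binds $Z_o$.

**Lemma 4.** *Let a script $s$ run on $F[W]$.*

1. *If $s$ forces $o$ and runs on $F$, then it binds $F(o)$ in $F$.*
2. *If $s$ forces no position, then it runs on every $G$ with $G[W]=F[W]$. Its trace on $G$ is the same as on $F[W]$, and it binds no variable of $G$ outside $W$.*

*Proof.* Let $\theta$ be the most general unifier (mgu) of the equations of the run on $F[W]$. Up to renaming, running $s$ on $G$ amounts to adding the equations $Z_o=Z_{o'}$ for $G(o)=G(o')\notin W$. The resulting mgu, if it exists, is $\theta\eta$, where $\eta$ is an mgu of the equations $Z_o\theta=Z_{o'}\theta$. Taking $G=F$ gives part 1.

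In part 2 all the terms $Z_o\theta$ are variables. So $\eta$ exists, maps variables to variables, and changes no skeleton. The same applies to each prefix of $s$. ∎

**Probes.** One step may bind many variables. To count them one at a time, we associate the following procedure with a script $s$ and a formula $F$.

Start with $W=\emptyset$ and process the prefixes of $s$ in order of length. As long as the current prefix forces a position in $F[W]$, take the leftmost such position $o$ and add $F(o)$ to $W$. Stop if the current prefix does not run on $F[W]$.

Each addition is a *probe*. It has a position $o$, a variable $F(o)$, and a *value*, which is the main symbol of the term to which $Z_o$ was bound. We write $W_i$ for the set of the first $i$ probed variables.

If $s$ runs on $F$ then, by Lemma 4, the probed variables are exactly those that $s$ binds. The value of each probe is then the main symbol of the final binding of its variable.

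An *attempt* of $F$ is a node of $T(F)$ extended by one step that the control allows, whether or not its unification succeeds. There are at most $|P|\,|T(F)|$ attempts.

**Lemma 5 (transfer).** *Let $s\in T(G)$ make at least $i\ge1$ probes on $G$, and let $F[W_i]=G[W_i]$. Then some attempt of $F$ makes the same first $i$ probes on $F$.*

*Proof.* Let $s'$ be the prefix of $s$ that is being processed at the $i$-th probe, and let $s''$ be $s'$ without its last step. In $G$, the script $s''$ binds only variables from $W_i$. So by Lemma 4 it forces nothing in $G[W_i]$, and it has the same trace on $F$ and on $G$. Hence $s''\in T(F)$ and $s'$ is an attempt of $F$.

Up to the $i$-th probe, the procedure consults only the formulae $G[W_j]$ with $j<i$ and the names of the probed variables. These are the same for $F$. ∎

We will apply the lemma to a satisfiable $G$ and an unsatisfiable $F$. Completeness demands certain branches in $T(G)$, and the lemma copies their beginnings into $T(F)$.

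## 4 The cost of the ill-typed answers

Throughout this section we fix a green solver, with program $P$, that is complete w.r.t. $S_1^0$. We also fix $k\ge2$.

### 4.1 Choices

A *choice* $\sigma$ for a formula is a set containing one position from each clause. The next lemma says that, for every choice, the solver must be able to succeed while probing only at the chosen positions.

**Lemma 6.** *Let no variable occur in $G$ with both polarities, and let $\sigma$ be a choice for $G$. Then $T(G)$ has a successful branch $s(G,\sigma)$ all of whose probes are at positions from $\sigma$.*

*These branches can be defined so that the position of probe $i+1$ depends only on $\sigma$ and on $G[W_0],\dots,G[W_i]$.*

*Proof.* Fix distinct constants $c_o$, one for each position, that occur neither in $P$ nor in any formula. Define a ground instance $g(W)$ of $G[W]$ as follows. The variable at position $o$ is replaced by the polarity of $o$ if $G(o)\in W$ or $o\in\sigma$, and by $c_o$ otherwise.

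Say that a script *carries* a ground term $g$ if its rules can be replaced by ground instances so that it becomes a derivation for $\mathit{sat\_cnf}(g)$ ending in a query whose atoms are all in $\mathcal M_P$. By lifting, such a script runs on every formula of which $g$ is an instance.

We build a script $s$ together with its probes, keeping the invariant that $s$ carries $g(W)$. Initially $s$ and $W$ are empty. The invariant holds because $\mathit{sat\_cnf}(g(\emptyset))\in S_1^0$, so that this atom is in $\mathcal M_P$ by completeness. There are two cases.

*Case 1: $s$ forces a position in $G[W]$.* Let $o$ be the leftmost one. The term to which $Z_o$ is bound is built from symbols of $P$ and $G[W]$. So $c_o$ is not an instance of it. As $s$ carries $g(W)$, it follows that $o\in\sigma$.

Add $G(o)$ to $W$. The new $g(W)$ is obtained from the old one by replacing some constants $c_{o'}$ with truth values. Such a replacement maps ground instances of rules of $P$ to ground instances of the same rules. Hence it maps $\mathcal M_P$ into itself, and the invariant is preserved.

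*Case 2: $s$ forces no position.* By Lemma 4, $s$ has the same trace on $G$ and on $G[W]$. Each of its steps was allowed, so it is a node of both $T(G)$ and $T(G[W])$. If its query is empty, stop.

Otherwise, the invariant provides a ground instance in $\mathcal M_P$ of the atom selected at this node of $T(G[W])$. Since the solver is green, some allowed rule extends $s$ to a script that carries $g(W)$. Take the first such rule.

The tree $T(G)$ is finite, so the construction stops, and it can stop only at a success. It consults nothing but $\sigma$ and the successive formulae $G[W]$. ∎

**Corollary 7.** *Let $G$ be as in Lemma 6, with exactly $k$ pairs in each clause. Let $\mathcal F$ be a set of formulae, $b\ge1$ and $q>0$. Suppose that, for at least a fraction $q$ of the choices $\sigma$, the branch $s(G,\sigma)$ makes at least $b$ probes and $F[W_b]=G[W_b]$ for some $F\in\mathcal F$. Then some $F\in\mathcal F$ has*

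$$|T(F)|\ \ge\ \frac{q\,k^b}{|P|\,|\mathcal F|}.$$

*Proof.* By Lemmas 5 and 6, each such $\sigma$ contains the first $b$ probe positions of some attempt of some $F\in\mathcal F$. A given set of $b$ positions is contained in at most a fraction $k^{-b}$ of the choices. So the members of $\mathcal F$ together have at least $qk^b$ attempts. ∎

### 4.2 A first family of hard formulae

The *positive clique* on a set of variables consists of all clauses of $k$ distinct variables from the set, with polarity `true` throughout. The *negative clique* is the same with polarity `false`. A positive and a negative clique on the same $2k-1$ variables are together unsatisfiable, since some $k$ of these variables get the same value.

By *colex order* we mean a fixed order of $k$-element sets of indexed variables in which sets with a smaller largest index come first.

**Theorem 8.** *For each large odd $n$ there is an unsatisfiable $k$-CNF formula $F$ with $n$ variables such that $|T(F)|\ge k^{n/2}/n^{O(1)}$. The same formula is refuted in $n^{O(k)}$ steps by $P_B$, and also by the Howe–King program under every order of labelling.*

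*Proof.* Let $U$ and $V$ be disjoint sets of $h$ variables each, where $n=2h-2k+1$. Let $G$ be the positive clique on $U$ followed by the negative clique on $V$, both in colex order.

For $U'\subseteq U$ and $V'\subseteq V$ of size $2k-1$, substitute the variables of $U'$ for those of $V'$, in order. Let $\mathcal F$ be the set of resulting formulae. They are unsatisfiable and have $n$ variables, and $|\mathcal F|\le h^{4k-2}$.

A successful branch for $G$ binds a variable in every clause, so it makes at least $b=h-2k+1$ probes. Both $U\setminus W_b$ and $V\setminus W_b$ have at least $2k-1$ elements. Choosing $U'$ and $V'$ inside them gives an $F\in\mathcal F$ with $F[W_b]=G[W_b]$. Corollary 7, with $q=1$, yields the lower bound.

Now take any $F\in\mathcal F$. When $P_B$ processes a positive clause whose last variable is the $j$-th one of $U$, all the clauses on the first $j-1$ variables have succeeded. So at most $k-1$ of those variables are false, and no variable after the $j$-th is bound. Hence, within the positive clique, a branch chooses to falsify a pair at most $k$ times. The same bound holds for the choices made within the negative clique. A branch makes at most $n$ binary choices, so there are at most $(n+1)^{2k}$ leaves.

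The Howe–King program fails as soon as a clause is falsified, and it is deterministic between labelling steps. A surviving partial assignment makes at most $k-1$ variables of the positive clique false, and at most $k-1$ variables of the negative clique true. So at most $(n+1)^{2k-2}$ assignments survive at each depth. ∎

### 4.3 The exact base

In Theorem 8 a branch is followed for only half of the variables. To follow it for nearly all of them, we hide from the solver how the variables are divided between the two polarities. The variables are arranged in layers of rapidly increasing density. A branch then tends to exhaust the dense layers before it meets the sparse ones. The layers that it has not met can be replaced by clauses on very few variables.

**Theorem 9 (main lower bound).** *Consider a green solver complete w.r.t. $S_1^0$, and let $k\ge2$ and $\varepsilon>0$. For each large $n$ there is an unsatisfiable $k$-CNF formula $F$ with at most $n$ variables such that*

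$$|T(F)|\ \ge\ k^{(1-\varepsilon)n}.$$

*The formula has $O(n)$ clauses. They are pairwise distinct, and each has $k$ distinct variables.*

*Proof.* Fix an integer $L>8$ with $8/L<\varepsilon$. Choose multiples $d_1<\dots<d_L$ of $L$ such that $d_1=kL$ and

$$\frac1{d_i}\binom{d_i/L}{k}\ \ge\ L\sum_{j<i}\binom{d_j}{k}. \tag{1}$$

This is possible because, for $k\ge2$, the left side tends to infinity with $d_i$. Let $r$ be the largest common multiple of the $d_i$ with $Lr\le n$. Then $Lr=n-O(1)$.

*The satisfiable formula.* For each polarity and each $i\le L$, take a *layer* of $r$ new variables. Divide it into $r/d_i$ groups of size $d_i$, and put a clique of that polarity on each group. Let $G$ list all the positive clauses in uniformly random order, followed by all the negative ones in uniformly random order. The skeleton of $G$ does not depend on these orders.

Given $W$, call a clause *free* if it has no variable in $W$. Call a layer *open* if at least $r/L$ of its variables are outside $W$. By convexity of $x\mapsto\binom xk$ on the natural numbers, an open layer $i$ has at least

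$$\frac r{d_i}\binom{d_i/L}{k}\ >\ 0 \tag{2}$$

free clauses.

Put $b=(L-7)r$. If no layer of some polarity is open, then $|W|>(L-1)r>b$. At a success no clause is free, so every successful branch makes more than $b$ probes. Moreover, after $b$ probes each polarity still has an open layer.

*Few probes come early.* Fix a choice $\sigma$, as a set of positions, and consider $s(G,\sigma)$. Call a probe *early* if it falls in a free clause of layer $j$ while some layer $i>j$ of the same polarity is open. Give it cost $d_j$ in this case, and cost 0 otherwise.

Condition on the formulae $G[W_0],\dots,G[W_m]$, for some $m<b$. By Lemma 6, they determine the position of the next probe. Permuting the free clauses of one polarity among their places changes none of these formulae. So if the next probe falls in a free clause, that clause is uniformly distributed over the free clauses of its polarity.

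Let $i$ be the highest open layer of this polarity. Layer $j$ has $(r/d_j)\binom{d_j}k$ clauses in all. By (1) and (2), the expected cost of the probe is at most

$$\frac{\sum_{j<i} d_j\cdot\frac r{d_j}\binom{d_j}{k}}{\frac r{d_i}\binom{d_i/L}{k}}\ \le\ \frac1L .$$

So the expected total cost of the first $b$ probes is at most $r$. By Markov's inequality, the total is at most $2r$ with probability at least $1/2$.

This holds for each $\sigma$. Hence we can fix $G$ so that the total cost is at most $2r$ for at least half of the choices. Call these choices *good*.

*The probed groups are nearly exhausted.* For a good choice, let $C$ be the union of the groups that meet $W_b$. For each polarity, let $i$ be the highest layer that is open after $b$ probes. We count the variables of $C\setminus W_b$.

- The layers above $i$ are not open. Together they contribute fewer than $r$ variables for this polarity.
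- Layer $i$ contributes at most $r$.
- Layer $i$ has been open all the time, and the first probe in any group falls in a free clause. So each group of $C$ below layer $i$ was first met by an early probe. For both polarities together, these groups have at most $2r$ variables.

Thus $|C|\le b+6r=(L-1)r$. In particular, each polarity has a whole group outside $C$.

*The unsatisfiable formulae.* Obtain $F_C$ from $G$ by changing the variables in the clauses outside $C$. The positive ones among these clauses become, in turn, the first $k$-element subsets of a sequence $Y_1,Y_2,\dots$ of new variables, in colex order. The negative ones are treated in the same way, with the same sequence.

At least $\binom{d_1}k\ge\binom{2k-1}k$ clauses of each polarity are changed. So $F_C$ contains both cliques on $Y_1,\dots,Y_{2k-1}$, and is unsatisfiable.

There are $O(r)$ clauses, so only $O(r^{1/k})$ new variables are used. For large $n$, the formula $F_C$ therefore has at most $Lr\le n$ variables. Its clauses are as required in the theorem, and $F_C[W_b]=G[W_b]$.

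There are at most $2Lr/d_1\le r$ groups, hence at most $2^r\le k^r$ sets $C$. Corollary 7, with $q=1/2$, gives a formula $F_C$ with

$$|T(F_C)|\ \ge\ \frac{k^{(L-8)r}}{2|P|}.$$

For large $n$ this exceeds $k^{(1-\varepsilon)n}$. ∎

**Summary.** By Theorem 9 and Proposition 3, the base for green solvers complete w.r.t. $S_1^0$ is exactly $k$. For $k\ge3$, every such solver is exponentially slower in the worst case than a truth table.

## 5 The Boolean specification

We now show that the base 2 of $P_B$ cannot be improved for all $k$ at once. Here the pruning need not be green. A variable may occur more than once in a clause of the formulae constructed below.

**Theorem 10.** *For each $\varepsilon>0$ there is a $k$ with the following property. For every solver complete w.r.t. $S_B$ and each large even $n$, there is an unsatisfiable $k$-CNF formula $F$, with at most $n$ variables and $O(n)$ clauses, such that $|T(F)|\ge2^{(1-\varepsilon)n}$.*

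*Proof.* Assume $\varepsilon<1$. Choose $\delta\in(0,1/4)$ with $\delta+H(\delta)<\varepsilon$, where $H$ is the binary entropy. Let $q=\lceil8/\delta\rceil$, and let $k$ be even with $2^q(1-2\delta)^k\le1$. Put $m=3n$, $t=\lceil\delta n\rceil$ and $V=\{X_1,\dots,X_n\}$.

*The formulae.* A *system* is an $m\times k$ matrix $A$ over $V$. Each row states that an odd number of its entries are true. The formula $F_A$ has $2^{k-1}$ clauses for each row. They exclude the even patterns of truth values, in a fixed order, and the $j$-th pair of each carries the $j$-th entry of the row.

Write $A|W$ for $A$ with its entries outside $W$ erased. All the formulae $F_A$ have the same skeleton, and $A|W=A'|W$ implies $F_A[W]=F_{A'}[W]$.

Let $\nu$ be the uniform distribution on systems. If a fraction $p$ of the variables is true, a random row is satisfied with probability $(1-(1-2p)^k)/2\le1/2$. Hence

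$$\nu(F_A\text{ is satisfiable})\le2^{n-m}=4^{-n}. \tag{3}$$

Define a distribution $\mu$ on pairs $(\alpha,A)$ as follows. Choose $\alpha$ uniformly among the assignments with $n/2$ true variables, and then $A$ uniformly among the systems that $\alpha$ satisfies. For such systems, $\mu(A\mid\alpha)=2^m\nu(A)$.

*Comparing the distributions.* Let $u_1$ and $u_0$ be the numbers of true and false variables of $\alpha$ outside $W$. Call $W$ *wide* for $\alpha$ if both are at least $t$. For a wide $W$, put

$$\beta=\frac{|u_1-u_0|}{u_1+u_0},\qquad \Lambda(\alpha,W,A)=\prod_{e=1}^m\bigl(1+\beta^{\,j_e}\bigr),$$

where $j_e$ is the number of entries of row $e$ outside $W$, and $0^0=1$. Note that $\Lambda$ depends on $A$ only through $\pi=A|W$.

Under $\nu$, given $\pi$, the rows are independent and $\alpha$ satisfies row $e$ with probability $(1\pm\beta^{j_e})/2$. Writing $\nu(\pi)$ for $\nu(A|W=\pi)$, we get

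$$\mu(A|W=\pi\mid\alpha)\ \le\ \Lambda\cdot\nu(\pi). \tag{4}$$

Next,

$$\mathbb E_\nu\,\beta^{j_e}=\bigl(1-2\min(u_0,u_1)/n\bigr)^k\le(1-2\delta)^k\le 2^{-q}.$$

Since $(1+x)^q\le1+2^qx$ on $[0,1]$, we have $\mathbb E_\nu\Lambda^q\le2^m$. By Markov's inequality,

$$\mu(\Lambda>2^{\delta n}\mid\alpha)\le2^m\,\nu(\Lambda>2^{\delta n})\le2^{2m-q\delta n}\le4^{-n}.$$

Call $(\alpha,A)$ *typical* if $\Lambda\le2^{\delta n}$ for every wide $W$. There are only $2^n$ sets $W$, so the typical pairs have $\mu$-probability at least $1/2$.

*Stopping a branch.* For each typical pair, completeness provides a successful branch of $T(F_A)$ whose answer has $\mathit{sat\_cnf}(F_A\alpha)$ as an instance. Fix one such branch. The values of its probes agree with $\alpha$.

The branch binds every entry of $A$. Otherwise, the values of the bound entries in some row could be extended to an even pattern, and the clause excluding this pattern would have no true pair.

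So for the final set $W$ all $j_e$ are 0. If this set were wide, we would have $\Lambda=2^m$, contrary to typicality. On the other hand, $W_1$ is wide for large $n$. Let $W_i$ be the last wide set. Then one of the two truth values is taken by exactly $t$ variables outside $W_i$.

Let $\rho$ be the restriction of $\alpha$ to $W_i$, and let $\pi=A|W_i$. Call $(\rho,\pi)$ the *stop* of the pair. A given stop arises from at most $2\binom nt$ assignments $\alpha$. By (4), the typical pairs with this stop have $\mu$-probability at most

$$\frac{2\binom nt\,2^{\delta n}}{\binom n{n/2}}\;\nu(\pi).$$

Summing over the stops, we obtain

$$\sum_{(\rho,\pi)}\nu(\pi)\ \ge\ \frac{\binom n{n/2}}{4\binom nt\,2^{\delta n}}\ \ge\ \frac{2^{(1-\delta-H(\delta))n}}{n^{O(1)}}. \tag{5}$$

*Counting.* For a system $A'$, let $R(A')$ be the set of Boolean partial assignments given by the variables and values of an initial segment of the probes of some attempt of $F_{A'}$. Then

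$$|R(A')|\le3^n\qquad\text{and}\qquad|R(A')|\le (n+1)\,|P|\,|T(F_{A'})|.$$

Let $(\rho,\pi)$ be a stop, and let $W$ be the domain of $\rho$. By Lemma 5, $\rho\in R(A')$ whenever $A'|W=\pi$. For a fixed $\rho$, different $\pi$ give disjoint events. So $\mathbb E_\nu|R(A')|$ is at least the sum in (5).

By (3), the satisfiable systems contribute at most $(3/4)^n$ to this expectation. Hence some unsatisfiable $A'$ has $|R(A')|\ge2^{(1-\delta-H(\delta))n}/n^{O(1)}$, and the theorem follows. ∎

**Remarks.** The proof is unchanged if the query has the list $[X_1,\dots,X_n]$ as a second argument, as in the Howe–King program. One only has to count the entries of the list as positions. Also, a solver complete w.r.t. $S_1^0$ is complete w.r.t. $S_B$, so the theorem applies to it too.

## 6 Pruning that is not green

A solver may remain complete although it discards an answer in one branch, because another branch finds that answer. This is enough to escape Theorem 9.

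**Proposition 11.** *There is a solver complete w.r.t. $S_1^0$ with $|T(F)|=O(\|F\|\,2^n)$ for every unsatisfiable $F$ with $n$ variables.*

*Proof.* The program first visits the positions from left to right. At each one it either binds the variable to `true` or skips it. It then calls $P_1$.

The control allows only skipping at a variable that is already bound. It cuts off a branch as soon as a position that was skipped while unbound becomes bound. Thus each set of variables is bound by exactly one surviving branch, and the first phase has $O(\|F\|2^n)$ nodes.

After this phase, the control cuts off the branch unless each clause contains `true-true`, or a pair of polarity `false` with an unbound variable. Then it runs $P_1$ without pruning. All these decisions are blind. For an unsatisfiable $F$, no branch reaches $P_1$.

For completeness, take a ground instance of the query in $S_1^0$. The branch that binds exactly the variables that are `true` in this instance passes the test. Then $P_1$ finds an answer of which it is an instance. ∎

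Together with Theorem 10, this gives the last line of the table in Section 1. On particular formulae, however, no pruning compensates for the specification.

**Theorem 12.** *For every solver complete w.r.t. $S_1^0$ and each $h\ge2$, there is an unsatisfiable 2-CNF formula $F$ with $\|F\|=12h+6$ and*

$$|T(F)|\ \ge\ \frac{(3/2)^{h-1}}{|P|\,h^2}.$$

*The Howe–King program, labelling the variables in the order of their first occurrences, refutes $F$ in $O(h)$ steps.*

*Proof.* A *triangle* is a clique, for $k=2$, on three variables. Let $G$ consist of the clauses $D\lor Y_1$, $D\lor Y_2$ and $D\lor Y_3$, followed by $h$ positive and $h$ negative triangles on disjoint sets of new variables.

Let $\mathcal F$ consist of the $h^2$ formulae obtained by substituting $Y_1,Y_2,Y_3$ for the variables of one positive and one negative triangle. In each of them, every assignment to $D,Y_1,Y_2,Y_3$ falsifies a clause. This gives unsatisfiability and the upper bound.

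Let $\tau$ pick one variable from each triangle of $G$, and let $c$ be a non-Boolean constant that occurs neither in $P$ nor in $G$. Replace $Y_1,Y_2,Y_3$ and the picked variables by $c$, and every other variable by its polarity. The resulting instance of the query is in $S_1^0$. So it is an instance of the answer of some branch of $T(G)$.

This branch cannot bind a variable whose value is $c$. It does bind a variable in every triangle. Let $W_i$ be its first set of probed variables that meets $h-1$ triangles. This set avoids $Y_1,Y_2,Y_3$, some positive triangle and some negative triangle. Hence $F[W_i]=G[W_i]$ for some $F\in\mathcal F$.

By Lemma 5, $W_i$ is also the first such set for some attempt of $F$. A given set that meets $h-1$ triangles avoids the picked variables for at most a fraction $(2/3)^{h-1}$ of all $\tau$. So the members of $\mathcal F$ together have at least $(3/2)^{h-1}$ attempts. ∎

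## 7 Conclusions

**The example.** Drabent's programs $P_1$ and $P_2$ are both complete w.r.t. $S_1^0$. His third program adds a predicate that assigns truth values to all the variables, and it is introduced to avoid floundering. That step also changes the problem, since the intended queries now have only Boolean answers.

Theorems 8 and 9 show that this change is essential. As long as all the answers in $S_1^0$ are required, no definite program with blind and green control matches the Howe–King program.

**Program transformations.** Transformations that preserve an approximate specification give more freedom than those that preserve the semantics. How much they can achieve depends on the specification for completeness. With blind and green control, no definite program obtained from $P_1$ by preserving $(S_1^0,S_1)$ has a base below $k$. Preserving $(S_B,S_1)$ instead, one reaches the base 2 by replacing a single rule with two of its instances.

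**The assumptions.** Theorem 9 fails if any one of its assumptions on the specification, the pruning, the alphabet or the control is dropped.

- The specification and the pruning are dealt with by Propositions 3 and 11.
- Over an alphabet of only $d$ function symbols, a program could first guess the main symbol of every variable. This gives a base of at most $d$ for all $k$.
- A control that sees which variables are equal could decide satisfiability itself, and prune the root.

Accordingly, our bounds do not cover programs that inspect the identity of variables through `==`, `dif`, negation or unrestricted cuts. Nor do they cover programs that pass information between branches, such as the learning solver of Robbins et al. (2021). They say nothing about algorithms that receive a ground encoding of the formula.

**Final remarks.** We have not determined the base for a fixed $k$ in the last two lines of the table. For the first line the answer is exact, and it comes from atoms that no well-typed query asks for. A program cannot tell an unsatisfiable formula from a similar satisfiable one until it has bound enough variables. Until then, it has to keep alive all the answers that the specification would require for the satisfiable one.
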